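# From Peskun-Optimal to Near-Optimal Markov Chains: Distributed Minimization of Asymptotic Variance and Hitting Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee and Eun gave distributed algorithms that improve a Metropolis-Hastings (MH) chain on a graph until it is Peskun-optimal. We show that the output of their synchronous algorithm on $n$ nodes can still be $\Omega(n)$ times worse than another Peskun improvement of the same MH chain. We then give a randomized synchronous algorithm that keeps all the conclusions of their theorem and, with high probability, comes within a factor $1+\varepsilon$ of the best reversible chain dominating the initial one. The cost may be any one of the following: the asymptotic variance plus the stationary variance of a given function, the mean hitting time of a given set, Kemeny's constant, or any other $\ell_p$ norm of the relaxation times. Each message carries $O(1)$ real numbers. The number of rounds is $\sqrt{\tau^*}$ times a polynomial in $1/\varepsilon$ and $\log(\tau^*/\pi_{\min})$, where $\tau^*$ is the least relaxation time among the competing chains and $\pi_{\min}$ is the least stationary probability. For constant $\varepsilon$, this is optimal in the worst case up to polylogarithmic factors.**

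## I. Introduction

**Motivation:** Sampling and search in networks often need a random walk with a prescribed stationary distribution $\boldsymbol\pi$. The MH algorithm supplies one from local information, but it wastes steps on self-transitions. Lee and Eun [1] proposed to move this wasted probability onto the edges. Their main theorem [1, Theorem 1] says that a synchronous local rule keeps the chain reversible, improves it monotonically in the Peskun ordering [2], and ends at a chain that is maximal in that ordering.

The Peskun ordering matters because it controls asymptotic variances and hitting times. It is only a partial order, however, and its maximal elements can differ greatly in these quantities. This paper asks whether the nodes can reach a nearly *best* maximal element, and how fast.

**Related Work:** A Peskun-optimal chain corresponds to a maximal edge packing, and the rule of [1] is essentially the packing step of Khuller, Vishkin and Young [3]. A maximal packing can be found deterministically in $O(d_{\max}+\log^*W)$ rounds for integer capacities up to $W$ [4], and by a randomized algorithm in $O(\log n)$ rounds [5]. These algorithms do not optimize variances or hitting times.

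Minimizing the relaxation time [6], the total effective resistance [7] or Kemeny's constant [8] is a convex problem that can be solved centrally. For the spectral gap there are distributed subgradient [9] and ADMM [10] methods. Lau, Tung and Wang [11] approximate the optimal gap centrally by matrix multiplicative weights, with an iteration count for a $(1+\varepsilon)$-approximation that is linear in the optimal relaxation time. Our inner problem resembles a hypergraph resolvent. For such resolvents, [12] gives a first-order method whose iteration count is linear in the time scale, and [13] gives a centralized almost-linear-time method. We know of no earlier short-message algorithm that attains a $(1+\varepsilon)$-approximation for any of our costs, on general graphs, in about $\sqrt{\tau^*}$ rounds.

We borrow several tools:

- heat-kernel potentials with random projections [14], [15], and conditional-gradient averaging [16];
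- Nesterov's smoothing and acceleration [17], [18];
- congestion prices [19].

Dimension reduction was applied to fastest mixing in [20], [21].

**Contributions:** Our main result, Theorem 3, holds for every connected graph, every positive $\boldsymbol\pi$, and every reversible initial chain $\mathbf P_0$ that is dominated by an irreducible one. It adds two guarantees to those of [1, Theorem 1], both with high probability.

- The final chain is within $1+\varepsilon$ of the optimum of a chosen cost from Definition 1, over all reversible $\mathbf P\succeq\mathbf P_0$. The rule of [1] can miss this optimum by a factor $\Omega(n)$ (Proposition 1). Taking $\mathbf P_0=\mathbf I$ gives a comparison with every irreducible reversible chain on the graph with stationary distribution $\boldsymbol\pi$.
- The algorithm takes $\sqrt{\tau^*}$ rounds, up to a factor polynomial in $1/\varepsilon$ and $\log(\tau^*/\pi_{\min})$. Here $\tau^*$ is at most the relaxation time of $\mathbf P_0$. Theorem 4 shows that the square root cannot be improved.

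Unlike the rule of [1], our algorithm uses randomness, node identifiers and a spanning tree.

The proof rests on two observations. First, a resolvent of a chain is itself a reversible chain, so one small random sketch is accurate for the resolvents of all candidate chains at once. Second, the resulting sketched problem can be smoothed with node prices that are computed by a local contraction, which makes acceleration possible.

## II. Preliminaries

Let $G=(\mathcal N,\mathcal E)$ be connected, with $n\ge2$ nodes and degrees $d_i$. Inner products and norms are taken in $\ell^2(\boldsymbol\pi)$. We write $a=(1\pm\delta)b$ for $(1-\delta)b\le a\le(1+\delta)b$.

For edge weights $w\ge0$, put $w(i)=\sum_jw_{ij}$ and
$$(L_wg)(i)=\frac1{\pi_i}\sum_jw_{ij}\,(g(i)-g(j)).$$
This operator is self-adjoint. With $\nabla_eg=g(i)-g(j)$ for $e=(i,j)$, its quadratic form satisfies
$$D_w(g):=\langle g,L_wg\rangle=\sum_ew_e(\nabla_eg)^2\le2\max_i\frac{w(i)}{\pi_i}\,\|g\|^2.\tag{1}$$
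Let $0=\gamma_1\le\gamma_2\le\dots\le\gamma_n$ be its eigenvalues. The relaxation time is $\tau(w)=1/\gamma_2$.

Reversible chains on $G$ correspond, through $w_{ij}=\pi_iP_{ij}$ and $\mathbf P=\mathbf I-L_w$, to weights with $w(i)\le\pi_i$. For these, $\gamma_n\le2$. The Peskun ordering $\mathbf P\preceq\mathbf P'$ means $w\le w'$. A chain is *Peskun-optimal* if it is maximal in this ordering, or equivalently if $P_{ii}P_{jj}=0$ on every edge [1, Lemma 3]. The MH chain with simple-random-walk proposals has $w_{ij}=\min\{\pi_i/d_i,\pi_j/d_j\}$.

Fix an initial reversible chain $\mathbf P_0$ with weights $w^0$, and define
$$\mathcal W=\{w\ge w^0: w(i)\le\pi_i\ \forall i\},\qquad s_i=\pi_i-w^0(i),\qquad\tau^*=\min_{w\in\mathcal W}\tau(w).$$
We assume $\tau^*<\infty$. This holds if $\mathbf P_0$ is irreducible or $\mathbf P_0=\mathbf I$.

Communication is synchronous. In each round a node sends $O(1)$ real numbers to each neighbor. Node $i$ knows a unique identifier, its row of $\mathbf P_0$, $\pi_i$ up to a common factor, and its own part of the cost specification. As in [1], arithmetic is exact; we do not analyze bit complexity.

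Throughout, $\varepsilon\in(0,1]$ and $\delta=\varepsilon/40$. The notation $\tilde O$ hides a polynomial in $1/\varepsilon$, in $\log(1/\pi_{\min})\ge\log n$, and in the logarithms of the time scales and inverse tolerances in the statement.

*Lemma 1:* [5, Algorithm 1 and Theorem 1] Give the nodes nonnegative capacities. A *step* on an edge subtracts the smaller remaining capacity of its endpoints from both. There is a randomized distributed algorithm that performs such steps until every edge has an endpoint with no remaining capacity. It takes $O(\log n)$ rounds in expectation and with high probability. □

The messages of that algorithm need carry only capacities and flags.

*Lemma 2:* [22, Theorem 4.1] For $t\ge0$ and $0<\zeta<1/2$, there is a polynomial $r$ of degree $O(\sqrt{t\log(1/\zeta)}+\log(1/\zeta))$ with $|r(\gamma)-e^{-t\gamma}|\le\zeta$ on $[0,2]$. □

After halving $\zeta$ and rescaling, we may also assume $|r|\le1$ on $[0,2]$. One multiplication by $L_w$ takes one round, so applying $r(L_w)$ takes $\deg r$ rounds.

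Lemma 2 also gives the standard bound
$$\operatorname{diam}(G)=O(\sqrt{\tau^*}\log(1/\pi_{\min})).\tag{2}$$
Indeed, take $\tau(w)=\tau^*$, $t=\tau^*\ln(4/\pi_{\min})$ and $\zeta=\pi_{\min}/4$. Then $\langle\mathbf 1_i,r(L_w)\mathbf 1_j\rangle\ge\pi_i\pi_j-\sqrt{\pi_i\pi_j}\,\pi_{\min}/2>0$, so $i$ and $j$ are within distance $\deg r$.

A *sign function* $\chi$ has independent values $\chi(i)=\pm\pi_i^{-1/2}$, with equally likely signs. Thus $\|\chi\|^2=n$ and $\mathbb E\langle\chi,Q\chi\rangle=\operatorname{tr}Q$ for every operator $Q$.

*Lemma 3:* Fix a self-adjoint $Z$, and let $\chi_1,\dots,\chi_k$ be independent sign functions. With probability at least $1-n^2e^{-k\delta^2/8}$,
$$\frac1k\sum_l\langle Z\chi_l,(\mathbf I-\mathbf S)Z\chi_l\rangle=(1\pm\delta)\operatorname{tr}\big(Z^2(\mathbf I-\mathbf S)\big)$$
holds simultaneously for all $\boldsymbol\pi$-reversible stochastic matrices $\mathbf S$ on $\mathcal N$. □

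*Proof:* For each pair $i,j$, the difference $(Z\chi)(i)-(Z\chi)(j)$ is a fixed linear form in independent signs. By [23], the average of $k$ independent squares of such a form is within a factor $1\pm\delta$ of its mean, except with probability $2e^{-k(\delta^2/4-\delta^3/6)}\le2e^{-k\delta^2/8}$. Take a union bound over pairs. The claim follows because $\langle g,(\mathbf I-\mathbf S)g\rangle=\sum_{i<j}\pi_iS_{ij}(g(i)-g(j))^2$ has nonnegative coefficients. ■

## III. Comparing Peskun-Optimal Chains: A Quantitative Perspective

We use the three measures that motivate the Peskun ordering in [1, Section III], and embed the last in a family. The identities below are standard [24].

*Definition 1 (Costs):* A *cost* $C$ is one of the following.

(a) For a nonconstant $f$, with $\bar f=f-\mathbb E_{\boldsymbol\pi}f$ and asymptotic variance $\sigma^2(\mathbf P,f)$,
$$V_f(w)=\sigma^2(\mathbf P,f)+\operatorname{Var}_{\boldsymbol\pi}f=2\langle\bar f,L_w^{-1}\bar f\rangle.$$

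(b) For a nonempty $A\subsetneq\mathcal N$, the mean hitting time
$$H_A(w)=\mathbb E_{\boldsymbol\pi}\{T_A\}=\max\big\{(\mathbb E_{\boldsymbol\pi}g)^2/D_w(g):\ g\ne0,\ g|_A=0\big\}.$$

(c) For $1\le p\le\infty$, the norm $\Phi_p(w)=\|(1/\gamma_2,\dots,1/\gamma_n)\|_p$.

We write $C^*$ for the infimum of $C$ over the irreducible chains in $\mathcal W$. □

Here $\Phi_1$ is Kemeny's constant, the mean time to reach a destination drawn from $\boldsymbol\pi$. At the other end, $\Phi_\infty=\tau$, and $2\tau-1$ is the largest asymptotic variance of a function of unit variance.

The formulas in terms of $L_w$ and $D_w$ make sense for all weights with connected support. They show that
$$w'\ge aw\quad\Longrightarrow\quad C(w')\le C(w)/a\qquad(a>0).\tag{3}$$
We also use $V_{\mathbf 1_i}=2\pi_i^2H_{\{i\}}$ and $\tau\le\Phi_p\le\Phi_1$.

Finally, suppose a single edge $e$ joins a set $S$ to its complement, and $i\notin S$. The test function $\mathbf 1_S$ gives
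$$\tau(w)\ge\pi(S)\pi(S^c)/w_e,\qquad H_{\{i\}}(w)\ge\pi(S)^2/w_e.\tag{4}$$

## IV. Main Results

### A. Revisiting Peskun-Optimality: A Linear Gap

In the synchronous algorithm of [1], each node divides its unused mass $\pi_iP_{ii}$ equally among the neighbors that also have unused mass. Each edge gains the smaller of its two offers.

*Proposition 1:* For infinitely many $n$, there is a graph with uniform $\boldsymbol\pi$ on which this algorithm, started from the MH chain with simple-random-walk proposals, ends with cost at least $(n/720)\,C^*$. This holds for every $\Phi_p$, and for $H_{\{a\}}$ and $V_{\mathbf 1_a}$ with a suitable node $a$. □

*Proof:* Let $k\ge4$. Take a hub, an independent set $X$ of $k$ nodes, and a clique $Y$ of $2k+1$ nodes. Join every node of $X$ to the hub and to all of $Y$. Take two copies of this graph and join their hubs by a bridge. Then $n=6k+4$. Let $a$ be a hub.

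The MH transition probabilities are $1/(k+1)$ on the bridge, $1/(2k+2)$ between a hub and $X$, and $1/(3k)$ on all other edges. The self-transition probability is $k/(2k+2)$ at a hub, zero on $Y$, and $\frac13-\frac1{3k}-\frac1{2k+2}\ge0.15$ on $X$.

In units of transition probability, a hub offers $k/(2(k+1)^2)\le0.1$ to each neighbor. A node of $X$ offers everything to its hub. So one iteration empties both hubs, and the algorithm stops. The bridge then has probability at most $3/(2k+2)$. By (4), both $\tau$ and $H_{\{a\}}$ are at least $n(k+1)/6$.

Alternatively, move all self-transition probability of the hubs onto the bridge, which then has probability at least $1/2$. Regard transition probabilities as conductances. Edge-disjoint paths of length two give effective resistance at most $6$ from a hub to a node of its $Y$, and at most $3$ from a node of $X$ to a node of that $Y$. Hence all effective resistances are at most $9+2+9=20$. By the commute-time identity, all mean hitting times are at most $20n$. The ratio is at least $(k+1)/120\ge n/720$. ■

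This order is the worst possible. The MH weights are at least $w/d_{\max}$ for every chain $w$, so by (3) the MH chain itself is within a factor $d_{\max}<n$ of optimal.

### B. A Distributed Algorithm for Resolvents

We first solve an auxiliary problem. Its input consists of:

- functions $x_1,\dots,x_M$ with $\sum_l\|x_l\|^2\le1$;
- time scales $\theta_l\in[0,\theta]$, where $\theta\ge1$;
- a possibly empty set $A\subsetneq\mathcal N$, and a tolerance $\xi\in(0,1)$.

Let $g=(g_1,\dots,g_M)$ range over tuples of functions vanishing on $A$, with $\|g\|^2=\sum_l\|g_l\|^2$. We want $w\in\mathcal W$ that nearly maximizes
$$\Psi(w)=\min_gQ_w(g),\qquad Q_w(g)=\sum_l\big(\|g_l-x_l\|^2+\theta_lD_w(g_l)\big).$$
The function $\Psi$ is nondecreasing, and $\Psi(aw)\ge a\Psi(w)$ for $0\le a\le1$. When $A=\emptyset$,
$$\Psi(w)=\sum_l\big\langle x_l,\big(\mathbf I-(\mathbf I+\theta_lL_w)^{-1}\big)x_l\big\rangle.\tag{5}$$
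In this subsection and the next, the nodes know $n$, $\pi_{\min}$ and their normalized $\pi_i$.

For a fixed $g$, the unused mass should go to the edges across which $g$ varies most. We make this choice smooth in $g$ by means of prices. Set
$$c_0=\frac\xi4,\qquad\bar\lambda=\frac{150\,\theta}{\pi_{\min}},\qquad q=\Big\lceil\frac1\delta\ln\frac{n\bar\lambda}{\delta c_0}\Big\rceil,$$
$$c_e(g)=c_0+\sum_l\theta_l(\nabla_eg_l)^2,\qquad m_{ij}=\min\{s_i,s_j\}.$$
Edges with $m_e=0$ cannot gain weight, and we put $y_e=0$ on them. Only the other edges and their endpoints take part in the pricing. For prices $\lambda\ge0$, define
$$U(g,\lambda)=\Big(\frac q{q+1}\Big)^2\bar\lambda^{-1/q}\sum_is_i\lambda_i^{1+1/q}+\frac1{q+1}\sum_{e=(i,j)}\frac{m_e\,c_e(g)^{q+1}}{(\lambda_i+\lambda_j)^q}.$$

In $\lambda$, this function is strictly convex and coercive. Wherever it is finite and $\lambda_i=0$, its derivative in $\lambda_i$ is negative. So it has a unique minimizer $\lambda(g)$, which is positive and is characterized by
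$$s_i\Big(\frac{\lambda_i}{\bar\lambda}\Big)^{1/q}=\sum_jm_{ij}z_{ij}^{\,q+1},\qquad z_{ij}=\frac{c_{ij}(g)}{\lambda_i+\lambda_j}.\tag{6}$$
The Hessian in $\lambda$ is positive definite, so $\lambda(g)$ is smooth. Put
$$U(g)=U(g,\lambda(g)),\qquad y_e(g)=m_ez_e^{\,q}.$$

*Lemma 4:* Let $\|g\|\le6$ and $y=y(g)$.

(i) $y(i)\le(1+3\delta)s_i$ for every node $i$.

(ii) $Q_{w^0+y}(g)\ge Q_{(1-\delta)w}(g)-\xi/2$ for every $w\in\mathcal W$.

(iii) For $0<\zeta<1/2$, the nodes can compute $\tilde y=(1\pm\zeta)y$ in $O(M+q^2\log(q\bar\lambda/(c_0\zeta)))$ rounds. □

*Proof:* We have $c_e\le c_0+72\theta/\pi_{\min}\le\bar\lambda/2$. If $\lambda_i\ge\bar\lambda$, the right side of (6) is at most $s_in2^{-q-1}<s_i$, which is impossible. Hence $\rho_i:=(\lambda_i/\bar\lambda)^{1/q}<1$. Applying (6) at an endpoint with $s_i=m_e$ gives $z_e\le1$, that is,
$$\lambda_i+\lambda_j\ge c_{ij}\ge c_0.\tag{7}$$

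(i) For every $z\ge0$ we have $z^q\le z^{q+1}/(1-\delta)+(1-\delta)^q$. Since $n(1-\delta)^q\le\delta$, equation (6) gives $y(i)\le s_i/(1-\delta)+\delta s_i\le(1+3\delta)s_i$.

(ii) Either $\rho_i\ge1-\delta$, or $\lambda_i\le\bar\lambda(1-\delta)^q\le c_0$. In both cases $\rho_i\lambda_i\ge(1-\delta)\lambda_i-c_0$. Let $y'=w-w^0$, so that $y'(i)\le s_i$. By (6), (7) and $\sum_is_i\le1$,
$$\sum_ey_ec_e=\sum_is_i\rho_i\lambda_i\ge(1-\delta)\sum_is_i\lambda_i-c_0\ge(1-\delta)\sum_ey'_ec_e-c_0.$$
By (i), $\sum_ey_e\le1$. Therefore $\sum_l\theta_lD_y(g_l)\ge(1-\delta)\sum_l\theta_lD_{y'}(g_l)-2c_0$, which implies (ii).

(iii) Neighbors first exchange their values of $g$ and $s$. Then, in each round, node $i$ solves its own equation (6) for $\lambda_i$, using its neighbors' previous prices. The left side increases in $\lambda_i$ and the right side decreases. By the first paragraph, there is a unique root $u\in(0,\bar\lambda)$.

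Let $\omega_j$ be the share of term $j$ in the right side of (6). Logarithmic differentiation gives
$$\frac{du}{qu}=-(q+1)\sum_j\omega_j\frac{du+d\lambda_j}{u+\lambda_j}.$$
With $a=\sum_j\omega_ju/(u+\lambda_j)\le1$, it follows that
$$|du|\le\frac{q(q+1)a}{1+q(q+1)a}\,\|d\lambda\|_\infty\le\Big(1-\frac1{1+q(q+1)}\Big)\|d\lambda\|_\infty.$$
The update is thus a sup-norm contraction on the prices in $[0,\bar\lambda]$, with fixed point $\lambda(g)$. Roots are found by local bisection, whose errors accumulate by a factor of at most $1+q(q+1)$. By (7), a sufficiently small additive error of order $c_0\zeta/q$ in the prices gives relative error $\zeta$ in $y$. Both endpoints of an edge compute the same $\tilde y_e$ from the exchanged prices. ■

Algorithm 1 is Nesterov's method [18], driven by these weights. It uses $\beta=1+6q\theta$, $\alpha=\beta^{-1/2}$ and $\zeta=\alpha\xi/(80\beta^2)$.

**Algorithm 1** Resolvent Algorithm

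1. Set $g=v=0$.
2. Repeat $\lceil\alpha^{-1}\ln(8\beta^2/\xi)\rceil$ times:
   - Set $u=(g+\alpha v)/(1+\alpha)$ and compute $\tilde y=(1\pm\zeta/(7\theta))\,y(u)$.
   - Set $d_l=u_l-x_l+\theta_lL_{w^0+\tilde y}u_l$ outside $A$, and $d_l=0$ on $A$.
   - Update $g\leftarrow u-d/\beta$ and $v\leftarrow(1-\alpha)v+\alpha u-\alpha d$.
3. Compute $\tilde y=(1\pm\delta)\,y(g)$ and return $\hat w=w^0+(1-5\delta)\tilde y$.

*Theorem 1 (Properties of Algorithm 1):* The algorithm is deterministic, takes $\tilde O(M\sqrt\theta)$ rounds, and returns $\hat w\in\mathcal W$. For every $w\in\mathcal W$,
$$\Psi\big(\hat w/(1-6\delta)\big)\ge\Psi\big((1-\delta)w\big)-\xi.\tag{8}$$
In particular, $\Psi(\hat w)\ge(1-7\delta)\Psi(w)-\xi$. □

*Proof:* Let $\varphi(g)=\frac12(Q_{w^0}(g)+U(g))$. All gradients are taken in the space of tuples vanishing on $A$.

*Convexity and smoothness.* The function $(c,a)\mapsto c^{q+1}/a^q$ is jointly convex and increasing in $c$, and $c_e(g)$ is convex. So $U(g,\lambda)$ is jointly convex, $U(g)$ is convex, and $\varphi$ is $1$-strongly convex. The derivative of $U$ in $c_e$ is $y_e$. Hence
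$$\nabla\varphi(g)=\tfrac12\nabla Q_w(g)\quad\text{with $w=w^0+y(g)$ held fixed.}\tag{9}$$

Fix $g$ with $\|g\|\le6$ and a direction $h$. Put $b_e=\sum_l\theta_l(\nabla_eh_l)^2$. Along $g+th$ we have $c_e''=2b_e$ and, by Cauchy-Schwarz, $(c_e')^2\le4c_eb_e$. Also $U(g+th)\le U(g+th,\lambda(g))$, with equality at $t=0$. At $t=0$ we therefore have
$$U''\le\sum_ey_e\Big(c_e''+q\frac{(c_e')^2}{c_e}\Big)\le(2+4q)\sum_ey_eb_e\le2(2+4q)(1+3\delta)\,\theta\|h\|^2,$$
by (1) and Lemma 4(i). Since $q\ge40$, the Hessian of $\varphi$ is at most $\beta$ on the ball $\|g\|\le6$.

*Convergence.* Let $g^*$ minimize $\varphi$, and set
$$\Lambda=\varphi(g)-\varphi(g^*)+\tfrac12\|v-g^*\|^2.$$
As $\|\nabla\varphi(0)\|\le1$, strong convexity gives $\|g^*\|\le1$, and $\Lambda\le1$ initially.

Suppose $\Lambda\le2$ before an iteration. Then $g$, $v$ and $u$ are within distance $2$ of $g^*$. Hence $\|u\|\le3$ and $\|\nabla\varphi(u)\|\le2\beta$. First consider the exact step, with $d=\nabla\varphi(u)$. Its result $(g^+,v^+)$ has $\|g^+\|\le5$. With $\bar v=(1-\alpha)v+\alpha u$, smoothness and convexity give
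$$\begin{aligned}
\varphi(g^+)&\le\varphi(u)-\tfrac{\alpha^2}2\|d\|^2,\\
\varphi(u)&\le(1-\alpha)\big[\varphi(g)+\langle d,u-g\rangle\big]+\alpha\big[\varphi(g^*)+\langle d,u-g^*\rangle-\tfrac12\|u-g^*\|^2\big],\\
\tfrac12\|v^+-g^*\|^2&\le\tfrac{1-\alpha}2\|v-g^*\|^2+\tfrac\alpha2\|u-g^*\|^2-\alpha\langle d,\bar v-g^*\rangle+\tfrac{\alpha^2}2\|d\|^2.
\end{aligned}$$
Add these inequalities. The terms linear in $d$ sum to $(1-\alpha)\langle d,(u-g)+\alpha(u-v)\rangle=0$. So $\Lambda^+\le(1-\alpha)\Lambda$.

By (1) and Lemma 4(i), the computed $d$ differs from $\nabla\varphi(u)$ by at most $\zeta$. This moves $g^+$ by at most $\zeta/\beta$, within a ball on which $\|\nabla\varphi\|\le7\beta$. It moves $v^+$ by at most $\zeta$. The actual step therefore satisfies $\Lambda^+\le(1-\alpha)\Lambda+10\zeta$.

By induction, $\Lambda\le(1-\alpha)^r+\xi/(8\beta^2)\le2$ after $r$ iterations. At the end, $\|g\|\le3$ and $\|\nabla\varphi(g)\|^2\le2\beta^2\Lambda\le\xi/2$.

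*The output.* Let $y=y(g)$ for the final $g$. The quadratic $Q_{w^0+y}$ is $2$-strongly convex. By (9) and Lemma 4(ii),
$$\Psi(w^0+y)\ge Q_{w^0+y}(g)-\|\nabla\varphi(g)\|^2\ge\Psi((1-\delta)w)-\xi.$$
Since $\hat w\ge(1-6\delta)(w^0+y)$, this proves (8). The last assertion of the theorem follows from $\Psi(aw)\ge a\Psi(w)$. Feasibility follows from Lemma 4(i) and $(1-5\delta)(1+\delta)(1+3\delta)\le1$. Finally, there are $\tilde O(\sqrt\theta)$ iterations, each taking $\tilde O(M)$ rounds by Lemma 4(iii). ■

### C. A Distributed Algorithm for Kemeny's Constant and Other Spectral Costs

The cost $\Phi_p$ involves $n-1$ eigenvalues. We reduce it to $\tilde O(1)$ calls of Algorithm 1, each with $\tilde O(1)$ functions.

If $p>\delta^{-1}\ln n$, replace $p$ by $\delta^{-1}\ln n$. This increases $\Phi_p$ by a factor of at most $e^\delta$. Given a time scale $T\ge1$, set $\kappa=\delta2^{-p}$ and $t_j=(1+\delta)^j-1$. Let $J$ be the least index such that
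$$t_J\ge2T\qquad\text{and}\qquad en^2t_J^p\,e^{-t_J/(2T)}\le\kappa.$$
Then $t_J=O(Tp\log(nT/\delta))$. Define
$$b_j=\frac{t_{j+1}^p-t_j^p}{\Gamma(p+1)}\ \ (0\le j<J),\qquad b_J=en\,t_J^p,\qquad F(w)=\sum_{j=0}^Jb_j\sum_{i\ge2}e^{-t_j\gamma_i(w)}.$$

*Lemma 5:* (i) If $F(w)\le nt_J^p$, then $\Phi_p(w)^p\le F(w)$.

(ii) If $w\in\mathcal W$ and $\tau(w)\le T$, then
$$F((1-10\delta)w)\le e^{2\delta}\Big(\frac{1+\delta}{1-10\delta}\Big)^p\Phi_p(w)^p+\kappa.\quad\square$$

*Proof:* We have $\gamma^{-p}=\int_0^\infty e^{-t\gamma}d\nu(t)$, where $\nu([0,t])=t^p/\Gamma(p+1)$. For $j<J$, $b_j=\nu([t_j,t_{j+1}])$.

(i) The terms with $j<J$ bound the integral over $[0,t_J]$ from above. The term $j=J$ and the hypothesis force $\gamma_2\ge1/t_J$. For $\gamma\ge1/t_J$,
$$\int_{t_J}^\infty e^{-t\gamma}d\nu\le e^{-t_J\gamma}\int_0^\infty e^{1-t/t_J}d\nu\le b_Je^{-t_J\gamma}.$$

(ii) On $[t_j,t_{j+1}]$ we have $t_j\ge t/(1+\delta)-\delta$. So $\sum_{j<J}b_je^{-t_j\gamma}\le e^{2\delta}(1+\delta)^p\gamma^{-p}$ for $0<\gamma\le2$. The term $j=J$ contributes at most $nb_Je^{-t_J/(2T)}\le\kappa$. ■

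Set
$$B=n\sum_jb_j,\qquad\eta=\frac\delta{2\ln(B/\kappa)},\qquad K=\Big\lceil\frac{\ln(B/\kappa)}\eta\Big\rceil,\qquad\xi=\frac{\eta\kappa}{5B},$$
and $k=\lceil8\delta^{-2}\ln(10n^3TK(J+1))\rceil$. The quantities $J$, $K$, $k$ and $\log(1/\xi)$ are polynomial in $1/\delta$ and $\log(nT)$.

**Algorithm 2** Spectral Algorithm (parameters $p$, $T$)

1. Set $w=w^0$.
2. Repeat $K$ times:
   - Draw fresh sign functions $\chi_1,\dots,\chi_k$.
   - For $0\le j\le J$ and $l\le k$, approximate $x_{jl}=\sqrt{b_j/(kB)}\;e^{-(1-\eta)t_jL_w/2}\chi_l$, using Lemma 2 with accuracy $\xi$.
   - Run Algorithm 1 on these functions, with $\theta_{jl}=\eta t_j$, $\theta=t_J$, $A=\emptyset$ and tolerance $\xi$. Let $\hat w$ be its output.
   - Update $w\leftarrow(1-\eta)w+\eta\hat w$.
3. Return $w$.

*Theorem 2 (Properties of Algorithm 2):* For $1\le p\le\infty$ and $T\ge1$, the algorithm takes $\tilde O(\sqrt T)$ rounds and returns $w\in\mathcal W$. With probability at least $1-1/(10nT)$, we have $\Phi_p(w)\le(1+25\delta)\Phi_p(w^*)$ for every $w^*\in\mathcal W$ with $\tau(w^*)\le T$. □

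*Proof:* The approximating polynomials are bounded by $1$, so the inputs of Algorithm 1 always have total squared norm at most $1$. Feasibility and the round bound follow from Theorem 1, Lemma 2 and the convexity of $\mathcal W$.

Consider one iteration. From now on, traces are over the functions of mean zero, a space preserved by all the operators involved. Put
$$X_j=e^{-(1-\eta)t_jL_w},\qquad R_j(w')=(\mathbf I+\eta t_jL_{w'})^{-1},$$
$$S(w')=\sum_jb_j\operatorname{tr}\big(X_j(\mathbf I-R_j(w'))\big).$$

*The sketch.* For a chain $\mathbf P$ and $a\ge0$,
$$\big(\mathbf I+a(\mathbf I-\mathbf P)\big)^{-1}=\frac1{1+a}\sum_{r\ge0}\Big(\frac a{1+a}\Big)^r\mathbf P^r.$$
So $R_j(w')$ is a reversible stochastic matrix for every $w'\in\mathcal W$. Apply Lemma 3 with $Z=X_j^{1/2}$, conditionally on the earlier iterations. By the choice of $k$, its conclusion holds for all $j$ and all iterations with probability at least $1-1/(10nT)$. Assume this event.

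By (5), the exact functions $x_{jl}$ give $B\Psi(w')=(1\pm\delta)S(w')$ for every $w'\in\mathcal W$. This includes $\hat w$, even though $\hat w$ depends on the signs. The polynomial approximation changes each value of $\Psi$ by at most $2\xi$. Theorem 1 and $5B\xi=\eta\kappa$ now give
$$S(\hat w)\ge(1-9\delta)S(w^*)-\eta\kappa.\tag{10}$$

*Progress.* Let $w^+=(1-\eta)w+\eta\hat w$ and $Y_j=\mathbf I-(1-9\delta)(\mathbf I-R_j(w^*))$. The Golden-Thompson inequality [25] states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for self-adjoint $X,Y$. Together with $e^{-a}\le1/(1+a)$ and (10), it yields
$$F(w^+)\le\sum_jb_j\operatorname{tr}(X_jR_j(\hat w))\le\sum_jb_j\operatorname{tr}(X_jY_j)+\eta\kappa.$$
For positive semidefinite $X,Y$,
$$\operatorname{tr}(XY)\le(1-\eta)\operatorname{tr}X^{1/(1-\eta)}+\eta\operatorname{tr}Y^{1/\eta}.$$
This follows by expanding in the two eigenbases and applying Young's inequality to each term, since the squared inner products of the bases form a doubly stochastic matrix. Hence
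$$F(w^+)\le(1-\eta)F(w)+\eta\sum_jb_j\operatorname{tr}Y_j^{1/\eta}+\eta\kappa.$$

Let $\gamma$ be an eigenvalue of $L_{w^*}$, and let $a=\eta t_j\gamma$. The corresponding eigenvalue of $Y_j^{1/\eta}$ is at most
$$\exp\Big(-\frac{(1-9\delta)\,a}{\eta(1+a)}\Big).$$
If $a\le\delta$, this is at most $e^{-(1-10\delta)t_j\gamma}$. If $a>\delta$, it is at most $e^{-\delta/(2\eta)}=\kappa/B$. Consequently,
$$F(w^+)\le(1-\eta)F(w)+\eta\big[F((1-10\delta)w^*)+2\kappa\big].$$

*The output.* Initially $F\le B$, and $(1-\eta)^KB\le\kappa$. So the returned $w$ has $F(w)\le F((1-10\delta)w^*)+3\kappa$. Since $\Phi_p(w^*)\ge1/2$, we have $\kappa\le\delta\Phi_p(w^*)^p$. Lemma 5(ii) gives
$$F(w)^{1/p}\le(e^{2\delta}+4\delta)\frac{1+\delta}{1-10\delta}\,\Phi_p(w^*)\le e^{-\delta}(1+25\delta)\,\Phi_p(w^*),$$
where we used $\delta\le1/40$. In particular, $F(w)\le2^pnT^p\le nt_J^p$. By Lemma 5(i), the same bound holds for $\Phi_p(w)$. The factor $e^{-\delta}$ pays for the possible replacement of $p$. ■

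### D. Achieving Peskun-Optimality and Near-Optimal Cost

The complete algorithm finds the right time scale, optimizes the cost, and then removes the remaining avoidable self-transitions. The walk keeps using $\mathbf P_0$ until Step 4.

**Algorithm 3** Complete Algorithm

1. Elect a leader and build a breadth-first tree. Use it to normalize $\boldsymbol\pi$ and to compute $n$, $\pi_{\min}$ and, for the cost $V_f$, the mean and variance of $f$.
2. For $T=1,2,4,\dots$:
   - Run Algorithm 2 with parameters $(\infty,T)$ to obtain $w^{\rm f}$. Set $\hat T=2T\ln(8n)$.
   - Draw $k=\lceil8\delta^{-2}\ln(10n^3T)\rceil$ fresh sign functions. Using Lemma 2 and the tree, compute $\frac1k\sum_l\operatorname{Var}_{\boldsymbol\pi}(e^{-\hat TL_{w^{\rm f}}/2}\chi_l)$ to additive accuracy $1/100$.
   - Leave the loop if the result is at most $1/4$.
3. Compute $w^{\rm out}$ as follows.
   - For $\Phi_p$, take the output of Algorithm 2 with parameters $(p,\hat T/\delta)$.
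   - For $V_f$ or $H_A$, run Algorithm 1 with $M=1$, $\theta_1=\theta=\hat T/\delta^2$ and $\xi=\delta\pi_{\min}^3/(6\theta)$. For $V_f$, use $x_1=\bar f/\|\bar f\|$ and the empty set. For $H_A$, use $x_1\equiv1$ and the set $A$. Put $w^{\rm out}=(1-\delta)\hat w+\delta w^{\rm f}$.
4. Switch the walk to $w^{\rm out}$.
5. Run the algorithm of Lemma 1 on the capacities $\pi_i-w^{\rm out}(i)$. Add the amount of each step to the weight of its edge.

*Theorem 3 (Properties of Algorithm 3):* Let $G$ be connected, let $\boldsymbol\pi$ be positive, and let $\mathbf P_0$ be a reversible chain on $G$ with $\tau^*<\infty$. Let $C$ be a cost from Definition 1, and let $\varepsilon\in(0,1]$. Write $\mathbf P_r$ for the chain in use after round $r$.

(i) Every $\mathbf P_r$ is reversible with respect to $\boldsymbol\pi$, and $\mathbf P_{r-1}\preceq\mathbf P_r$.

(ii) The algorithm stops almost surely, and its final chain $\mathbf P_\infty$ is Peskun-optimal.

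(iii) With probability at least $1-1/n$,
$$C(\mathbf P_\infty)\le(1+\varepsilon)\,C^*,$$
and the number of rounds is $O\big(\sqrt{\tau^*}\,(\varepsilon^{-1}\log(4\tau^*/\pi_{\min}))^c\big)$, where $c$ is an absolute constant. □

*Proof:* We always have $w^{\rm out}\in\mathcal W$, and Step 5 only raises edge weights within the capacities. This proves (i). After Step 5, every edge has an endpoint with no self-transition, so $\mathbf P_\infty$ is Peskun-optimal. By (3), Step 5 does not increase the cost.

*The time scale.* Apply Lemma 3 with $S_{ij}=\pi_j$. Except with probability $1/(10nT)$, the test in Step 2 estimates $\sum_{i\ge2}e^{-\hat T\gamma_i(w^{\rm f})}$ within a factor $1\pm\delta$ and an additive $1/100$. An accurate test has two properties:

- If $\tau(w^{\rm f})\le2T$, the sum is at most $1/8$, and the test accepts.
- If the test accepts, the sum is below $1/e$, so $\tau(w^{\rm f})\le\hat T$.

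By Theorem 2, the first case occurs whenever $T\ge\tau^*$, except with probability $1/(10nT)$. Hence Step 2 ends almost surely, which completes (ii). Summing over $T$ and using $\tau^*\ge1/2$, we obtain
$$\tau(w^{\rm f})\le\hat T\le4\tau^*\ln(8n)\tag{11}$$
except with probability $4/(10n)$.

Step 3 fails with probability at most $1/(10n)$. Step 5 takes $O(\log n)$ rounds except with probability $1/(2n)$. Assume that none of these failures occurs. Building the tree [26] and each aggregation on it take $O(\operatorname{diam}G)$ rounds. The round bound now follows from (2), (11) and Theorems 1 and 2.

It remains to compare $w^{\rm out}$ with an arbitrary irreducible $w\in\mathcal W$.

*The cost $\Phi_p$.* Put $w^*=(1-\delta)w+\delta w^{\rm f}$. By (3), $\tau(w^*)\le\hat T/\delta$ and $\Phi_p(w^*)\le\Phi_p(w)/(1-\delta)$. Theorem 2 gives
$$\Phi_p(w^{\rm out})\le\frac{1+25\delta}{1-\delta}\,\Phi_p(w)\le(1+\varepsilon)\Phi_p(w).$$

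For the other two costs, put $\tilde w=w^{\rm out}/((1-\delta)(1-6\delta))$. Then $\tilde w\ge\delta w^{\rm f}$ and $\tilde w\ge\hat w/(1-6\delta)$. By (3), (8) and (11),
$$\tau(\tilde w)\le\delta\theta,\qquad\Psi(\tilde w)\ge\Psi((1-\delta)w)-\xi.\tag{12}$$
It suffices to prove
$$C(\tilde w)\le\frac{(1+\delta)^2}{1-\delta}\,C(w),\tag{13}$$
because $(1+\delta)^2/((1-\delta)^2(1-6\delta))\le1+\varepsilon$.

*The cost $V_f$.* Let $v(w')=\langle x_1,L_{w'}^{-1}x_1\rangle$, a fixed multiple of $V_f(w')$. By (5), $1-\Psi(w')=\langle x_1,(\mathbf I+\theta L_{w'})^{-1}x_1\rangle$. Comparing eigenvalues gives
$$\frac{v(w')}{\theta+\tau(w')}\le1-\Psi(w')\le\frac{v(w')}\theta.$$
With (12), this yields $v(\tilde w)\le(1+\delta)\big(v(w)/(1-\delta)+\theta\xi\big)$. Since $\theta\xi\le\delta/2$ and $v(w)\ge1/2$, (13) follows.

*The cost $H_A$.* Let $g$ vanish on $A$ and have mean $\mu$. Then
$$Q_{w'}(g)=(1-\mu)^2+\operatorname{Var}_{\boldsymbol\pi}g+\theta D_{w'}(g),\qquad0\le\operatorname{Var}_{\boldsymbol\pi}g\le\tau(w')D_{w'}(g).$$
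The least value of $D_{w'}(g)$ over such $g$ is $\mu^2/H_A(w')$. Minimizing over $\mu$ gives
$$\frac{H_A(w')}{\theta+\tau(w')}\le\frac1{\Psi(w')}-1\le\frac{H_A(w')}\theta.\tag{14}$$

For such $g$ we also have $\pi_{\min}\mu^2\le\operatorname{Var}_{\boldsymbol\pi}g$, so $H_A(w^{\rm f})\le\hat T/\pi_{\min}$. It is therefore enough to consider competitors with $H_A(w)\le\hat T/\pi_{\min}$. Moreover, $H_A(w)\ge\pi(A^c)\ge\pi_{\min}$. Thus $a=H_A(w)/((1-\delta)\theta)$ lies in $[\pi_{\min}/\theta,\,1/\pi_{\min}]$, and
$$\frac1{1+a}-\frac1{1+(1+\delta)a}\ge\frac{\delta a}{(1+a)(1+2a)}\ge\xi.$$
By (12) and (14), $\Psi(\tilde w)\ge1/(1+a)-\xi\ge1/(1+(1+\delta)a)$. Applying (14) to $\tilde w$ gives $H_A(\tilde w)\le(1+\delta)^2\theta a$, which is (13). ■

*Remark 1:* For the cost $V_f$, the guarantee reads
$$\sigma^2(\mathbf P_\infty,f)\le(1+\varepsilon)\inf_{\mathbf P}\sigma^2(\mathbf P,f)+\varepsilon\operatorname{Var}_{\boldsymbol\pi}f,$$
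where $\mathbf P$ ranges over the irreducible chains in $\mathcal W$. For $p=\infty$, it concerns the second largest eigenvalue of the chain and does not control the most negative one. □

*Remark 2:* Suppose $\varepsilon$ is constant, $\pi_{\min}\ge n^{-O(1)}$, and the MH chain has polylogarithmic relaxation time. Then Algorithm 3 takes polylogarithmically many rounds, even for Kemeny's constant, which is always at least $(n-1)/2$. □

## V. A Lower Bound on the Number of Rounds

The following bound allows messages of any size and unlimited local computation. Each node must output its own row of the final reversible chain.

*Theorem 4:* Fix $\alpha\ge1$. There are families of instances with arbitrarily large $\tau^*$ and with $1/\pi_{\min}=O(\tau^*)$ on which every algorithm needs $\Omega(\sqrt{\tau^*}/\alpha)$ rounds to reach cost at most $\alpha C^*$ with probability greater than $1/4$. The initial chain is a lazy MH chain. The statement holds for every $\Phi_p$, and for $H_{\{a\}}$ and $V_{\mathbf 1_a}$ with a given node $a$. □

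*Proof:* Let $\Delta=\lfloor420\alpha\rfloor+1$ and $\ell\ge2$. Attach to a hub $\Delta+1$ paths of $\ell$ nodes each, called arms $0,\dots,\Delta$. Let $a$ be the tip of arm $0$. An instance is specified by an index $i\in\{1,\dots,\Delta\}$.

Give the hub mass $1$, the tips of arms $0$ and $i$ mass $\Delta^2\ell^2$ each, and every other node mass $\ell$. Let $\boldsymbol\pi$ be proportional to the masses, and measure edge weights in the same units. The two heavy arms have the same mass $\mu\in[\Delta^2\ell^2,2\Delta^2\ell^2]$. The total mass lies between $2\mu$ and $3\mu$.

Let $\mathbf P_0$ be the MH chain with lazy simple-random-walk proposals. For every $i$, it has weight $1/(2\Delta+2)$ on each hub edge and $\ell/4$ on every other edge.

To bound the optimum, add $1/4$ to the hub edges of the two heavy arms. This is feasible. The sum of $1/w_e$ along an arm is then at most $8$ for a heavy arm, and at most $2\Delta+6$ for any other arm.

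Let $S_e$ be the side of edge $e$ that does not contain $a$. On a tree, the mean time to cross $e$ from its endpoint in $S_e$ is $\operatorname{mass}(S_e)/w_e$, and likewise for the other side. Hence
$$H_{\{a\}}=\sum_e\frac{\pi(S_e)\operatorname{mass}(S_e)}{w_e},\qquad\Phi_1=\sum_e\frac{\pi(S_e^c)\operatorname{mass}(S_e)}{w_e}.$$
Both are at most $24\mu+8\mu+(\Delta-1)(2\Delta+6)\ell^2\le35\mu$. Every hub edge has weight at most $1$ in any chain, so (4) gives $\mu/2\le\tau^*\le35\mu$. In particular, $1/\pi_{\min}\le3\mu=O(\tau^*)$.

In fewer than $\ell$ rounds, the hub's view does not depend on $i$. Its edge weights sum to at most $1$, so fewer than $\Delta/4$ of them exceed $4/\Delta$. By averaging, there is an $i$ for which the hub stops within $\ell-1$ rounds and gives arm $i$ more than $4/\Delta$ with probability at most $1/4$.

If arm $i$ receives at most $4/\Delta$, then (4) shows that $\tau$ and $H_{\{a\}}$ are both at least $\mu\Delta/12>35\alpha\mu$. The cost then exceeds $\alpha C^*$. Finally, $\tau^*\le70\Delta^2\ell^2$, so $\ell=\Omega(\sqrt{\tau^*}/\alpha)$. ■

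## VI. Conclusion

Peskun-optimality alone can leave a factor of order $n$ in asymptotic variance and hitting times. For any one cost in Definition 1, a randomized distributed algorithm reduces this factor to $1+\varepsilon$, while keeping reversibility, monotonicity in the Peskun ordering, and exact Peskun-optimality. It takes $\tilde O(\sqrt{\tau^*})$ rounds, which for constant $\varepsilon$ is optimal in the worst case up to polylogarithmic factors. The exponent in those factors is large, and we have neither optimized it nor tested the algorithm numerically. Reducing it, and finding a natural asynchronous version, are left open.
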